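# The Price of a Root Station in Steady-State Metro Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Metro schedules with short-turning are easier to optimize if every train must reach a designated root station before reversing. We ask how much passenger waiting time this rule can cost. We consider continuous time, constant passenger arrival rates, and no train or track capacities. For general demand the loss is unbounded. For gravity demand, where each rate is the product of an origin score and a destination score, a well-chosen root loses a factor of at most 3/2, and this constant is best possible. The bound holds for equal fleets in the large-fleet limit. It holds at every fleet size if some trains are added, fewer than there are turning stations, and trains may idle for up to two headways after turning. Under gravity demand, the best large-fleet guarantee for a root chosen without knowing the travel times lies between 2 and 2.09. Finally, if the intensity of gravity demand varies over time, a root can multiply the fleet needed for zero waiting by an unbounded factor.

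*Keywords:* Metro scheduling, Short-turning, Root station, Gravity demand, Worst-case analysis

## 1. Introduction

Passenger demand is rarely spread evenly along a metro line. Operators respond with short-turning, that is, by reversing some trains before the terminal. To keep the service manageable, they usually restrict the patterns that trains may follow.

Short-turning under such restrictions has a long history. Furth (1987) coordinates short and full-length bus trips whose frequencies are in an integer ratio. Tirachini et al. (2011) optimize a short-turning service on a bus corridor and evaluate its benefits. Schettini et al. (2024) build metro timetables that repeat a pattern of short-turning destinations.

Schettini et al. (2022a) remove the restrictions. In their direct timetabling problem (DTP), each train is routed individually so as to minimize the total waiting time. Schettini et al. (2022b) add two operating assumptions: trains must reach a root station before short-turning, and they may idle only right after a short-turn. They solve the resulting problem (DTPR) by Benders decomposition. They treat the root as an input, and compare the DTPR with the DTP numerically. In their instances, the mean demand between two stations is the product of two popularity scores.

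Worst-case losses are known for other planning restrictions. Masing et al. (2022) bound the price of symmetric line plans in the Parametric City, and Schiewe & Schöbel (2021) bound the price of planning in sequential stages. The closest work in technique comes from lot sizing, where Roundy (1985) shows that reorder intervals can be rounded to powers of two at a small loss. We know of no earlier worst-case bound for the root assumption.

In this paper, we ask how much worse the best rooted schedule can be than the best unrestricted one. We study this question in a continuous-time model without capacities, and establish the following.

1) For constant gravity demand and large fleets, the worst-case ratio with the best root is exactly 3/2. For products of popularity scores on an even number $m\ge4$ of stations, it is exactly $3/2-1/m$. For demand within a factor $\kappa$ of gravity demand, it is exactly $1+\kappa/2$.

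2) The same upper bounds hold at every fleet size, given fewer additional trains than there are turning stations, and up to two headways of idling after each turn.

3) For every constant positive demand and every prescribed root, an explicit formula gives the worst large-fleet ratio over all lines to within 4.1%.

4) No such guarantee holds when the intensity of gravity demand varies over time, even if the rooted fleet is larger by any constant factor.

Section 2 introduces the model. Section 3 treats the best root, Section 4 a prescribed root, and Section 5 time-varying demand. Section 6 concludes. All proofs are collected in the Appendix.

## 2. The Direct Timetabling Problem in Steady State

Let $S=\{1,\dots,m\}$ be the stations. Segment $e\in\{1,\dots,m-1\}$ joins stations $e$ and $e+1$, and has integer travel time $\tau_e\ge1$ in both directions. We place the stations at integer positions $z_i$, with $z_{e+1}-z_e=\tau_e$. The direction of increasing position is upstream. Trains may reverse at the *turning stations* $\bar S\supseteq\{1,m\}$. Every reversal is called a short-turn, and takes an integer time $\rho\ge0$.

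A *schedule* specifies, for all real $t\ge0$, whether each train is moving, short-turning, or idling at a station. It need not be periodic, and initial positions are free. It is *rooted at $r$* if:

1) upstream trains short-turn only at stations $i\ge r$, and downstream trains only at stations $i\le r$;

2) trains idle only immediately after a short-turn.

Passengers from $i$ to $j\ne i$ arrive at a constant rate $a_{ij}>0$, and may change trains. The waiting time of a passenger is the duration of the fastest available journey, measured from arrival at $i$, minus $|z_j-z_i|$. The *cost* of a schedule is
$$\liminf_{T\to\infty}\ \frac1T\,\big(\text{total waiting time of the passengers arriving in }[0,T]\big).$$

This is an idealization of the model of Schettini et al. (2022b), which has discrete time and a finite horizon. As there, trains have unlimited capacity. We also omit their cap on individual waiting times and their track conflict constraints (8)–(9). Thus, turning or idling trains do not block other trains, and there is no minimum headway except in Subsection 3.4.

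### 2.1. The Price of a Root

Let $Z(\Psi)$ be the infimum of the cost over all schedules with at most $\Psi$ trains. Let $Z_r(\Psi)$ be the same infimum over schedules rooted at $r$. The price of root $r$ and the price of the best root are
$$\Pi_r=\limsup_{\Psi\to\infty}\frac{Z_r(\Psi)}{Z(\Psi)},\qquad \Pi=\min_{r\in S}\Pi_r .$$
The DTPR also limits each idling period to a time $\beta$. Our upper bounds on $\Pi_r$ use schedules that never idle, so our bounds on $\Pi_r$ and $\Pi$ hold for every $\beta\ge0$.

### 2.2. Classes of Demand

An *interval* is a set of consecutive stations. We write $a(I)$ for the total rate of passengers with both origin and destination in $I$. For disjoint $I$ and $J$, we write $a(I,J)$ for the total rate between them, in both directions. The *separation index* of the demand is
$$\chi(a)=\max_{I,J}\frac{\sqrt{a(I)\,a(J)}}{a(I,J)},$$
where $I$ and $J$ range over nonempty, disjoint, adjacent intervals. It is large when two busy parts of the line exchange few passengers.

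For $\kappa\ge1$, the demand is *$\kappa$-gravity* if there are positive scores $o_i,d_j$ with
$$o_id_j\le a_{ij}\le\kappa\, o_id_j\qquad\forall i\ne j.$$
This covers any distance decay that varies by a factor of at most $\kappa$. We speak of *gravity* demand if $\kappa=1$, and of *symmetric gravity* demand if $a_{ij}=p_ip_j$.

**Lemma 1.** *For $\kappa$-gravity demand, $\chi(a)\le\kappa/2$. For symmetric gravity demand, $\chi(a)\le 1/2-1/m$.*

### 2.3. Headway Vectors

A *headway vector* is a positive vector $h=(h_e)$ with $h_{i-1}=h_i$ for all $i\notin\bar S$. For a set $J$ of at least two stations, let $h[J]$ be the largest $h_e$ over the segments of the smallest interval containing $J$. Define
$$W(h)=\frac12\sum_{i\ne j}a_{ij}\,h[\{i,j\}],\qquad C(h)=\sum_e\frac{2\tau_e}{h_e}+\frac{2\rho}{\min_e h_e}.$$
These represent waiting time and fleet size. Their product does not change when $h$ is scaled, and we let $\Phi$ denote its minimum. The minimum is attained: if $\min_e h_e=1$, then $W(h)C(h)\ge a_{1m}\max_e h_e$, so it suffices to minimize over a compact set.

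The *envelope* of $h$ at $r$ is given by $h^r_e=h[\{r,e,e+1\}]$. It is again a headway vector, and it is nondecreasing away from $r$. Directly from the definition,
$$h^r\ge h,\qquad C(h^r)\le C(h),\qquad h^r[\{i,j\}]=h[\{i,j,r\}].\tag{1}$$
We call $h$ *rooted at $r$* if $h=h^r$, and *dyadic* if all ratios $h_e/h_{e'}$ are integer powers of two.

The next two lemmas pass from schedules to vectors and back. The first uses the classical fact that even headways minimize waiting (see Osuna & Newell, 1972).

**Lemma 2.** *Every schedule with at most $\Psi$ trains and finite cost $Z$ yields a headway vector $h$ with $W(h)\le Z$ and $C(h)\le\Psi$. If the schedule is rooted at $r$, so is $h$. In particular, $Z(\Psi)\ge\Phi/\Psi$.*

**Lemma 3.** *Let $h$ be dyadic and rooted at $r$, and let $\nu$ be the number of intermediate stations $i$ with $h_{i-1}\neq h_i$.*

1) *There is a periodic schedule rooted at $r$, with even headway $h_e$ on each segment $e$, that uses at most $C(h)+\nu+1$ trains. Its cost is at most $W(h)$, even if nobody changes trains. Each idling period is shorter than twice the headway of the segment entered next.*

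2) *Schedules without idling give $\limsup_{\Psi\to\infty}\Psi Z_r(\Psi)\le W(h)C(h)$. Hence $\Pi_r\le W(h)C(h)/\Phi$.*

We also record the rounding of Roundy (1985), in the randomized form of Teo & Bertsimas (2001).

**Lemma 4.** *Let $h$ be rooted at $r$, and let $u$ be uniform on $[0,1)$. Round each $h_e$ up to the grid $2^{u+\mathbb Z}$. The resulting vector $g$ is dyadic and rooted at $r$, and $\mathbb E\,W(g)=W(h)/\ln2$. For some $u$,*
$$W(g)C(g)\le \frac{W(h)C(h)}{2\ln^22}.$$

## 3. The Price of the Best Root

In this section, we convert a minimizer of $W(h)C(h)$ into a rooted dyadic vector. Taking an envelope and then applying Lemma 4 would give about 1.561 for gravity demand. To obtain the exact constant, we choose the root and the rounding grid together. Throughout the section,
$$\chi=\max\{\chi(a),\,1/6\}.$$

### 3.1. Selecting the Root

Fix a headway vector $h$. Split $S$ into two intervals at a segment of largest headway, and repeat within each part until only single stations remain. This is the Cartesian tree of $h$ (Vuillemin, 1980). Its leaves are the stations, and we identify each internal node with the segment at which it is split.

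If node $e$ has children $I$ and $J$, let $b_e=a(I,J)$ and
$$b^r_e=\begin{cases}b_e+a(J)&\text{if } r\in I,\\ b_e+a(I)&\text{if } r\in J,\\ 0&\text{otherwise.}\end{cases}$$

**Lemma 5.** *If $g_e=\psi(h_e)$ for a positive nondecreasing function $\psi$, then*
$$W(g)=\frac12\sum_e b_eg_e,\qquad W(g^r)=\frac12\sum_e b^r_eg_e .$$

We select $r$ by a variant of heavy-path descent (Sleator & Tarjan, 1983) with at most one random choice.

**Lemma 6.** *There are a segment $e^*$ and a random station $r$, taking at most two values, such that*
$$\mathbb E\,b^r_{e^*}\le(1+\chi)\,b_{e^*},\qquad \mathbb E\,b^r_e\le\tfrac89(1+\chi)\,b_e\quad\forall e\ne e^*.$$

### 3.2. Rounding the Headways

By Lemma 6, only one segment can incur the full factor $1+\chi$. We place the grid so that the headway of this segment is not rounded. On all other segments, the factor 8/9 pays for the rounding. Define
$$\Lambda=\frac{\rho+\sum_e\tau_e}{\min_e\tau_e}\cdot\frac{a(S)}{\min_{i\ne j}a_{ij}},\qquad \sigma=\min\big\{|\bar S|-1,\ 3+\lfloor\log_2\Lambda\rfloor\big\}.$$

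**Lemma 7.** *There are a station $r$ and a dyadic vector $\hat h$ rooted at $r$ such that $W(\hat h)C(\hat h)\le(1+\chi)\Phi$. The vector $\hat h$ changes value at no more than $\sigma-1$ stations.*

This leads to our main upper bound.

**Proposition 1.** *Every line has a station $r$ such that $\Pi_r\le1+\chi$ and*
$$Z_r(\Psi+\sigma)\le(1+\chi)\,Z(\Psi)\qquad\forall\,\Psi\ge1,\tag{2}$$
$$Z_r(\Psi)\le(1+\chi)\,\frac{\Psi}{\Psi-\sigma}\,Z(\Psi)\qquad\forall\,\Psi>\sigma.\tag{3}$$
*Bounds (2) and (3) are met by periodic schedules in which nobody changes trains and each idling period is shorter than two local headways.*

For example, Schettini et al. (2022b) use $\Psi=m-1$ trains. If $\rho$, the $\tau_e$, and the ratios between popularity scores are bounded, then $\Lambda=O(m^3)$. In our model, (3) then gives a factor of $3/2+O((\log m)/m)$ for that fleet, with no additional trains.

### 3.3. Tightness

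For a nonempty interval $I\neq S$, let $I^-$ and $I^+$ be the possibly empty sets of stations before and after $I$. The rate of passengers crossing a boundary of $I$ is
$$X(I)=a(S)-a(I^-)-a(I)-a(I^+).$$

**Lemma 8.** *Let $\bar S=S$, and fix $a$, $\rho$, and $I$. There is a sequence of travel time vectors along which*
$$\liminf\ \Pi_r\ \ge\ 1+\frac{a(I^-)+a(I^+)}{X(I)}\qquad\forall r\in I.$$
*If $I$ contains a terminal, the same sequence works for $I$ and for $S\setminus I$.*

**Proposition 2.**

1) *For every $\kappa\ge1$, the supremum of $\Pi$ over lines with $\kappa$-gravity demand is $1+\kappa/2$. Four stations suffice to approach it.*

2) *For symmetric gravity demand on $m\ge4$ stations, $\Pi\le3/2-1/m$. For even $m$, this bound is the supremum.*

In particular, the price is unbounded for general demand.

### 3.4. Safety Headways

A somewhat weaker guarantee remains when trains must be kept apart.

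**Proposition 3.** *Suppose that trains entering a segment in the same direction must be at least $\eta>0$ time units apart. For every such schedule with $\Psi$ trains and cost $Z$, there is such a rooted schedule with at most $\Psi+|\bar S|-1$ trains and cost at most $(1+\chi)Z/\ln2$. For gravity demand, this factor is below 2.17.*

## 4. The Price of a Prescribed Root

The root in Proposition 1 depends on the travel times. An operator may instead fix the root in advance, or choose it from the demand alone. The relevant quantity is then
$$\chi_r(a)=\max_{I:\ r\in I\ne S}\frac{a(I^-)+a(I^+)}{X(I)},$$
which is a maximum over $O(m^2)$ intervals.

**Proposition 4.** *On every line and for every root $r$,*
$$\Pi_r\le\frac{1+\chi_r(a)}{2\ln^22}<1.041\,\big(1+\chi_r(a)\big).$$
*If $\bar S=S$, the supremum of $\Pi_r$ over travel times is at least $1+\chi_r(a)$.*

For $\kappa$-gravity demand, scale the rates so that $\sum_io_i=\sum_id_i=1$. We call $r$ a *median* if the sum of $o_i+d_i$ is at most 1 over the stations $i<r$, and also over the stations $i>r$. A median always exists.

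**Proposition 5.**

1) *For $\kappa$-gravity demand, every median satisfies $\Pi_r\le(1+\kappa)/(2\ln^22)$. For gravity demand, this is below 2.09.*

2) *Let all rates be equal, and let $\bar S=S$. The supremum of $\Pi_r$ over travel times is at least $2m/(m+3)$ for every $r$, and at least $m/2$ if $r$ is a terminal.*

Thus, no rule that ignores the travel times can guarantee less than 2 on all lines with gravity demand, and the median nearly attains this value.

## 5. Time-Varying Demand

One might expect similar bounds for demand of the form $\lambda(t)p_ip_j$, where only the common intensity changes. They fail, even with equal scores.

The reason is arithmetic. On a line with two distant clusters of stations, the trains needed between the clusters are indexed by sums of arrival times and station offsets. The trains needed within a cluster also involve differences. A root forces the latter trains to make the long trip too. We therefore use a standard set with many more differences than sums (see, e.g., Gyarmati et al., 2007).

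**Proposition 6.** *For every $n\ge1$, there are a line with $m=2\cdot3^n$ stations, a periodic set of integer times, and a fleet size $\Psi$ with the following properties. If one passenger of every origin-destination pair arrives at each of these times, then $Z(\Psi)=0$. In contrast, for every root $r$,*
$$Z_r(\Psi')>0\qquad\text{whenever}\qquad\Psi'<\frac{7^n-3^n}{6^n+1}\,\Psi .$$

The factor grows in proportion to $m^{\log_3(7/6)}$, where $\log_3(7/6)>0.14$.

## 6. Concluding Remarks

We determined the worst-case price of the best root station in an uncapacitated steady-state model with a large fleet. It is 3/2 under gravity demand, and $1+\kappa/2$ for demand within a factor $\kappa$ of gravity demand. Simple periodic schedules without transfers meet these bounds, even against non-periodic competitors.

Our upper bounds do not apply to schedules tuned to a particular demand realization, such as those computed by Schettini et al. (2022b). Proposition 6 shows that product form alone cannot give a guarantee in that setting. We leave open whether (2) holds with no additional trains, and whether the worst-case price of the median under gravity demand is exactly 2.

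## Appendix: Proofs

We use the equivalent time of Schettini et al. (2022b). At time $t$ and position $z$, it is $t-z$ upstream and $t+z$ downstream. It is constant along a moving train. Measured in a passenger's direction, it never decreases during the journey, and its total increase is the waiting time. We write $o(I)$, $d(I)$, and $p(I)$ for sums of scores over $I$.

**Proof of Lemma 1.** For $\kappa$-gravity demand, $a(I)\le\kappa\,o(I)d(I)$, and likewise for $J$. Moreover,
$$a(I,J)\ge o(I)d(J)+o(J)d(I)\ge2\sqrt{o(I)d(I)\,o(J)d(J)}.$$
This gives the first bound.

In the symmetric case, $a(I,J)=2p(I)p(J)$, and
$$a(I)=p(I)^2-\sum_{i\in I}p_i^2\le(1-1/|I|)\,p(I)^2.$$
The second bound follows from $|I|+|J|\le m$, since
$$\sqrt{\Big(1-\frac1{|I|}\Big)\Big(1-\frac1{|J|}\Big)}\le1-\frac12\Big(\frac1{|I|}+\frac1{|J|}\Big)\le1-\frac2m.\qquad\square$$

**Proof of Lemma 2.** Take a sequence $T\to\infty$ attaining the limit inferior in the cost. Pass to a subsequence along which each segment $e$ has $f_eT+o(T)$ upstream entries during $[0,T]$. The following facts do not depend on the demand.

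- A train enters $e$ in alternating directions, so the downstream frequency is also $f_e$.
- If $i\notin\bar S$, every train reaching $i$ keeps its direction, so $f_{i-1}=f_i$.
- A train short-turns between any two of its entries into $e$. Adding moving and turning times gives
$$\sum_e2\tau_ef_e+2\rho\max_ef_e\le\Psi.\tag{4}$$
- Suppose the schedule is rooted at $r$, and $e$ lies between $r$ and $e'$. Between two entries into $e'$ in the direction away from $r$, a train returns to $r$. It therefore enters $e$ in that direction, so $f_e\ge f_{e'}$.

Let $e$ be a segment between $i$ and $j$. The passengers $(i,j)$ arriving in $[0,T]$ occupy an interval of equivalent times of length $T$. The entries into $e$ in their direction cut this interval into $f_eT+o(T)$ pieces, and each passenger waits at least until the end of their piece. If the pieces have lengths $\ell_k$, the Cauchy–Schwarz inequality bounds the total waiting time from below by
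$$\frac{a_{ij}}2\sum_k\ell_k^2\ge\frac{a_{ij}T^2}{2(f_eT+o(T))}.$$
Since the cost is finite, every $f_e$ is positive. Set $h_e=1/f_e$, and apply the last bound to the segment of largest headway for each pair. This gives $W(h)\le Z$. The remaining claims follow from the listed facts. $\square$

**Proof of Lemma 3.** Fix a phase $\varphi$. On segment $e$, run trains upstream at the equivalent times $h_e\mathbb Z$, and downstream at $\varphi+h_e\mathbb Z$. Movements on adjacent segments with the same direction and equivalent time are made by the same train. As $h$ is dyadic, pair $(i,j)$ has a direct train every $h[\{i,j\}]$ time units. The cost is therefore at most $W(h)$. It remains to connect the other arrivals and departures by short-turns.

*Intermediate stations.* Consider a station at position $z$ whose adjacent headways are $H$ and $qH$, with $q\ge2$. The unconnected movements lie on the segment of headway $H$. Since $h$ is rooted, this segment leads toward $r$, or the station is $r$. In both cases, turning is allowed.

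Let $Q=\mathbb Z\setminus q\mathbb Z$. The unconnected arrivals occur at times $t_0+Hn$ and the unconnected departures at times $t_1+Hn'$, where $n,n'\in Q$ and $t_0-t_1=\pm(2z-\varphi)$. Set
$$\alpha=\frac{t_0-t_1+\rho}{H},\qquad k=\lceil\alpha\rceil,\qquad c=k\bmod q\in\{0,\dots,q-1\}.$$
Connect arrival $n$ to departure $n+k+1$ if $(n+k)\bmod q<c$, and to departure $n+k$ otherwise. The set $Q+k$ consists of all residue classes except $c$, so this is a bijection of $Q$.

The idling time is $(n'-n-\alpha)H$, which lies in $[0,2H)$. The time-average number of trains idling at the station is
$$\frac{(q-1)(k-\alpha)+c}{q}.$$
If $\varphi$ is uniform on $[0,\max_eh_e)$, then $\alpha$ is uniform modulo $q$. The expectation of this average is then $(q-1)/q<1$.

*Terminals.* Here $n$ and $n'$ range over $\mathbb Z$, and we take $n'=n+k$. The average number of idling trains is $k-\alpha$, with expectation $1/2$.

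*Counting trains.* Every movement now has exactly one predecessor and one successor. The number of trains is constant in time, so it equals the sum of the average numbers moving, turning, and idling. The first average is $\sum_e2\tau_e/h_e$. Since $1/h_e$ is unimodal along the line, short-turns occur at total rate
$$\frac1{h_1}+\sum_{i=2}^{m-1}\Big|\frac1{h_i}-\frac1{h_{i-1}}\Big|+\frac1{h_{m-1}}=\frac2{\min_eh_e}.$$
Thus, the first two averages sum to $C(h)$. For some $\varphi$, the third is at most $\nu+1$. This proves 1).

For 2), scale $h$ so that $\max_eh_e=1$. Apply the construction to $h/N$, where $N=\lfloor\Psi/C(h)\rfloor$, with $\varphi=0$. The reciprocal of every headway is an integer, as are $z$ and $\rho$. Hence $\alpha$ is an integer at the terminals and a multiple of $q$ elsewhere, so no train idles. The schedule uses $NC(h)\le\Psi$ trains and costs at most $W(h)/N$. Let $\Psi\to\infty$, and use Lemma 2 for the bound on $\Pi_r$. $\square$

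**Proof of Lemma 4.** Rounding up is nondecreasing. It therefore preserves equalities between headways, commutes with maxima and minima, and keeps the vector rooted. Each ratio $g_e/h_e$ is distributed as $2^u$. Hence
$$\mathbb E\,W(g)=\frac{W(h)}{\ln2},\qquad\mathbb E\,C(g)=\frac{C(h)}{2\ln2}.$$
For some $u$, the numbers $(\ln2)\,W(g)/W(h)$ and $(2\ln2)\,C(g)/C(h)$ have sum at most 2, and thus product at most 1. $\square$

**Proof of Lemma 5.** Let $K$ be a set of at least two stations, and let $e$ be the lowest tree node containing $K$. Segment $e$ separates two stations of $K$, and it has the largest value of $g$ within the node. Thus $g[K]=g_e$.

The pairs $(i,j)$ whose lowest node is $e$ are those with one station in each child. Their total rate is $b_e$, which gives the first formula.

For the second, (1) lets us take $K=\{i,j,r\}$. Its lowest node is $e$ exactly when $e$ contains all three stations, and $i$ and $j$ do not both lie in the child containing $r$. These pairs have total rate $b^r_e$. $\square$

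**Proof of Lemma 6.** Let $s_I=\sqrt{a(I)}$. At each node $e$, name the children $H$ (heavy) and $L$ (light) so that $s_H\ge s_L$. By the definition of $\chi$,
$$s_L^2\le s_Hs_L\le\chi\,b_e.\tag{5}$$
Call the node *balanced* if $s_L>s_H/8$.

Descend from the top of the tree to a leaf $r$, always entering the heavy child, with one exception. At the first balanced node met, enter $H$ with probability $s_H/(s_H+s_L)$, and $L$ otherwise. Let $e^*$ be this node. If no balanced node is met, let $e^*$ be arbitrary. A node that is not visited has $b^r_e=0$. The nodes that can be visited fall into three cases.

*Case 1: nodes met before any balanced node.* Here $b^r_e-b_e=s_L^2\le s_Hs_L/8\le\chi b_e/8$. Since $\chi\ge1/6>8/55$, we have $1+\chi/8\le\frac89(1+\chi)$.

*Case 2: the first balanced node.* Here
$$\mathbb E\,b^r_e-b_e=\frac{s_Hs_L^2+s_Ls_H^2}{s_H+s_L}=s_Hs_L\le\chi b_e.$$

*Case 3: nodes below it.* Each child of $e^*$ is entered with probability at most $8/9$. When a lower node is visited, the descent enters its heavy child, so $b^r_e\le(1+\chi)b_e$ by (5). $\square$

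**Proof of Lemma 7.** Let $h$ attain $\Phi$, and write $W=W(h)$ and $C=C(h)$. For each value $v$ taken by $h$, set
$$B_v=\sum_{e:\,h_e=v}b_e,\qquad T_v=\sum_{e:\,h_e=v}\tau_e+\rho\cdot\mathbf 1[v=\min_eh_e].$$
Then $W=\sum_vW_v$ and $C=\sum_vC_v$, where $W_v=vB_v/2$ and $C_v=2T_v/v$.

Multiply all headways equal to $v$ by a number $x$ close to 1. The result is a headway vector whose components are in the same order. Hence
$$\big(W+(x-1)W_v\big)\big(C+(1/x-1)C_v\big)$$
has a local minimum at $x=1$. Differentiating gives
$$\frac{W_v}{W}=\frac{C_v}{C}=:\mu_v,\qquad\sum_v\mu_v=1.\tag{6}$$

Take $e^*$ and $r$ from Lemma 6, and let $v^*=h_{e^*}$. Let $\psi(v)$ be the smallest element of $v^*2^{\mathbb Z}$ that is at least $3v/4$. Set $g_e=\psi(h_e)$ and $x_v=\psi(v)/v$. Then $x_{v^*}=1$ and $3/4\le x_v<3/2$. Since $(4x_v-3)(2x_v-3)\le0$,
$$\frac89x_v+\frac1{x_v}\le2.\tag{7}$$
By (1) and (6), $C(g^r)\le C(g)=C\sum_v\mu_v/x_v$. Combining this with Lemmas 5 and 6, and with (6) and (7), we obtain
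$$\mathbb E\left[\frac{W(g^r)}{(1+\chi)W}+\frac{C(g^r)}{C}\right]\le2\mu_{v^*}+\sum_{v\ne v^*}\mu_v\Big(\frac89x_v+\frac1{x_v}\Big)\le2.$$
For some outcome $r$, the two terms in brackets have sum at most 2, and thus product at most 1. The vector $\hat h=g^r$ is dyadic and rooted, and satisfies the required inequality.

As a headway vector, $\hat h$ changes value at no more than $|\bar S|-2$ stations. Also, by (6), $v^2B_v/T_v$ does not depend on $v$. We have
$$\min_{i\ne j}a_{ij}\le B_v\le a(S),\qquad\min_e\tau_e\le T_v\le\rho+\sum_e\tau_e.$$
Therefore $\max h/\min h\le\sqrt\Lambda$, and $\max\hat h/\min\hat h\le2\sqrt\Lambda$. Along the line, $\hat h$ is first nonincreasing and then nondecreasing, and each change is by a factor of at least two. Hence there are at most $2\log_2(2\sqrt\Lambda)=2+\log_2\Lambda$ changes. $\square$

**Proof of Proposition 1.** Take $r$ and $\hat h$ from Lemma 7. Part 2) of Lemma 3 gives $\Pi_r\le1+\chi$. Next, scale $\hat h$ so that $C(\hat h)=\Psi$. Part 1) of Lemma 3 gives a schedule with the stated properties, and
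$$Z_r(\Psi+\sigma)\le(1+\chi)\,\Phi/\Psi.$$
As $Z(\Psi)\ge\Phi/\Psi$, this proves (2). Scaling to $C(\hat h)=\Psi-\sigma$ instead proves (3). $\square$

**Proof of Lemma 8.** Let $\partial I$ consist of the one or two segments joining $I$ to the rest of the line. The pairs not contained in $I$ have total rate
$$Y=X(I)+a(I^-)+a(I^+).$$
Assign such a pair to the segment between $I^-$ and $I$ if it has a station in $I^-$. Otherwise, assign it to the segment between $I$ and $I^+$. Let $\lambda_eY>0$ be the rate assigned to $e\in\partial I$, so that $\sum_e\lambda_e=1$.

For a large integer $M$, set $\tau_e=\lceil M\lambda_e\rceil$ on $\partial I$, and $\tau_e=1$ elsewhere. If $\partial I$ is a single segment, this is the same line for $I$ and for $S\setminus I$.

Let $h$ be rooted at some $r\in I$. By (1), a pair $(i,j)$ assigned to $e$ satisfies $h[\{i,j\}]=h[\{i,j,r\}]\ge h_e$. The Cauchy–Schwarz inequality gives
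$$W(h)C(h)\ge\Big(\frac Y2\sum_{e\in\partial I}\lambda_eh_e\Big)\Big(2M\sum_{e\in\partial I}\frac{\lambda_e}{h_e}\Big)\ge MY.$$
By Lemma 2, $Z_r(\Psi)\ge MY/\Psi$.

For an unrestricted schedule, let $\varepsilon=M^{-1/2}$. Run $\lfloor(1-3\varepsilon)\Psi\rfloor$ evenly spaced trains between the terminals. Also run $\lfloor\varepsilon\Psi\rfloor$ evenly spaced shuttles within each of $I^-$, $I$, and $I^+$ that has at least two stations. Then
$$\limsup_{\Psi\to\infty}\Psi Z(\Psi)\le X(I)\,\frac{M+m+\rho}{1-3\varepsilon}+a(S)\,\frac{m+\rho}{\varepsilon}.$$
As $M\to\infty$, the right-hand side is $(1+o(1))MX(I)$. Thus $\Pi_r\ge Y/X(I)-o(1)$. $\square$

**Proof of Proposition 2.** The upper bounds follow from Lemma 1 and Proposition 1, because $\kappa/2\ge1/6$ and $1/2-1/m\ge1/6$.

For the lower bounds, split the stations into two halves $I$ and $J$, and apply Lemma 8 to both. The supremum of $\Pi$ over travel times is then at least
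$$1+\frac{\min\{a(I),a(J)\}}{a(I,J)}.$$

For 1), take $m=4$, $o=(1,\varepsilon,1,\varepsilon)$, and $d=(\varepsilon,1,\varepsilon,1)$. Set $a_{12}=a_{34}=\kappa$, and $a_{ij}=o_id_j$ otherwise. Then $a(I)=a(J)=\kappa+\varepsilon^2$ and $a(I,J)=2(1+\varepsilon)^2$. Let $\varepsilon\to0$.

For 2), take $m=2n$ and all $p_i=1$. Then $a(I)=a(J)=n(n-1)$ and $a(I,J)=2n^2$, which gives $3/2-1/m$. $\square$

**Proof of Proposition 3.** We may assume that $Z$ is finite. The vector $h$ built in the proof of Lemma 2 satisfies $h_e\ge\eta$ for all $e$. By Lemmas 5 and 6, some $r$ has $W(h^r)\le(1+\chi)Z$. By Lemma 4, some dyadic vector $g\ge h^r$ rooted at $r$ has $W(g)\le(1+\chi)Z/\ln2$. Moreover, $g_e\ge\eta$ and $C(g)\le C(h)\le\Psi$. Apply part 1) of Lemma 3 to $g$. $\square$

**Proof of Proposition 4.** The lower bound is Lemma 8. For the upper bound, let $h$ attain $\Phi$. For $0<v<\max h$, let $I_v$ be the largest interval containing $r$ whose segments all have $h_e\le v$.

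By (1), $h^r[\{i,j\}]>v$ exactly when the pair is not contained in $I_v$. Such pairs have total rate
$$X(I_v)+a(I_v^-)+a(I_v^+)\le\big(1+\chi_r(a)\big)X(I_v).$$
Every pair counted in $X(I_v)$ crosses a boundary segment of $I_v$, and so has $h[\{i,j\}]>v$. Integrating over $v$ gives $W(h^r)\le(1+\chi_r(a))W(h)$. Also, $C(h^r)\le C(h)$. Apply Lemma 4 to $h^r$, and then part 2) of Lemma 3. $\square$

**Proof of Proposition 5.** For 1), let $I$ contain the median $r$, and let $J$ be $I^-$ or $I^+$. Since $o(J)+d(J)\le1$,
$$4\,o(J)d(J)\le\big(o(J)+d(J)\big)^2\le o(J)+d(J).$$
Therefore
$$a(J,S\setminus J)\ge o(J)+d(J)-2\,o(J)d(J)\ge2\,o(J)d(J)\ge2a(J)/\kappa.$$
Sum over both choices of $J$. On the left, only pairs contributing to $X(I)$ are counted, each at most twice. Hence $a(I^-)+a(I^+)\le\kappa X(I)$, so $\chi_r(a)\le\kappa$. Proposition 4 gives the claim.

For 2), take unit rates and $I=\{r\}$. Then $1+\chi_r(a)\ge m(m-1)/X(I)$, where
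$$X(I)=2(r-1)(m-r)+2(m-1)\le\frac{(m-1)(m+3)}2.$$
At a terminal, $X(I)=2(m-1)$. Both claims follow from Proposition 4. $\square$

**Proof of Proposition 6.** Let $P=7^n$, and let $U$ be the set of integers in $[0,P)$ whose base-7 digits lie in $\{0,1,3\}$. Then $|U|=3^n$ and $\max U=(P-1)/2$. Sums of two such digits take the six values $0,1,2,3,4,6$, whereas differences take all seven values $-3,\dots,3$. Hence $U+U$ occupies $6^n$ residues modulo $P$, and $U-U$ occupies all $7^n$.

Set $N=2P$, $L=NP$, $\rho=1$, and $\bar S=S$. Place a left cluster of stations at the positions $-U$, and a right cluster at $L+U$. Passengers arrive at the nonnegative times in $U+P\mathbb Z$.

*An unrestricted schedule.* A short-turn at position $z$, followed by idling for time $w$, changes the equivalent time by $\pm2z+1+w$. The sign is positive for an upstream arrival. This change is a multiple of $P$ at either terminal if $w=0$, and at positions $0$ and $L$ if $w=P-1$.

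Serve each residue in $U+U$, in both directions, by trains running between the terminals. Their cycle takes $2L+2P$, so each residue needs $2N+2$ trains. Serve each other residue by shuttles within each cluster, which idle for $P-1$ at the inner end. Their cycle takes $2P$, so each residue needs two trains per cluster. The fleet is
$$\Psi=(2N+2)6^n+4(P-6^n)\le2N(6^n+1).$$

Within a cluster, every integer equivalent time is served in both directions. A passenger changing clusters starts upstream from some $-u$, or downstream from some $L+u$, with $u\in U$. In both cases, the equivalent time lies in $U+U$ modulo $P$. Thus nobody waits.

*Rooted schedules.* By symmetry, assume that $r$ lies in the left cluster. Consider a schedule of finite cost rooted at $r$, with at most $\Psi'$ trains, and take its frequencies $f_e$ from the proof of Lemma 2. The segment of length $L$ lies between $r$ and the last segment. By (4) and the monotonicity of the frequencies, $f_{m-1}\le\Psi'/(2L)$.

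Consider the passengers traveling to station $m$ from the other stations of the right cluster. Their equivalent times occupy the residues of $U-(U\setminus\{\max U\})$, of which there are at least $7^n-3^n$. A passenger with equivalent time $\theta$ waits at least one unit, unless a train enters the last segment upstream at an equivalent time in $[\theta,\theta+1)$. These intervals are disjoint for distinct integers $\theta$. The cost is therefore at least
$$\frac{7^n-3^n}{P}-\frac{\Psi'}{2NP}.$$
This is positive whenever $\Psi'<2N(7^n-3^n)$. Since $\Psi\le2N(6^n+1)$, it is positive throughout the stated range. $\square$
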